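\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}{\stackrel{i.p.}{\longrightarrow}}
\newcommand{\wh}{\widehat}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }

\begin{document}
\title{\Large\bf Double Descent in Linear Discriminant Analysis\\ with Heavy Tails and Unequal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
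For Gaussian classes with a common isotropic covariance, the error of linear discriminant analysis (LDA) peaks when the dimension $p$ equals the sample size $n$ and then falls again. We determine the asymptotic error of pseudoinverse LDA, as $p/n\to\gamma\ne1$, without Gaussianity, isotropy, equal covariances or equal class sizes. The noise is a random radius $r$ times a linear image of independent coordinates, and the coordinates need only a finite variance. For $\gamma<1$ the radius may have any law. For $\gamma>1$ its upper tail is still unrestricted, and the training radii enter the limit only through $\E r^{-2}$, $\E r^{-4}$ and $\E r^{-6}$. For spherical Gaussian scale mixtures we find the risk for every radial law and every $\gamma>0$, and show that a second descent occurs if and only if $\E r^{-6}<\infty$. It is therefore present for multivariate Cauchy data, which have no mean, and absent for multivariate Laplace data, which have all moments.
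\end{abstract}

\section{Introduction}

When features outnumber observations, the pooled sample covariance is singular and Fisher's discriminant is undefined. The simplest remedy replaces the inverse by the Moore--Penrose pseudoinverse. The resulting classifier is one of the oldest examples of double descent: its error rises to that of random guessing near $p=n$ and improves as further features are added \citep{RD98}.

\citet{Lu26} computed this curve for balanced Gaussian classes with common covariance $\Sigma$ and Mahalanobis distance $\Delta$. Their limits are
\begin{equation}\label{eq:lu}
\Phi\Bigl(-\frac{\sqrt{1-\gamma}\,\Delta^2}{2\sqrt{\Delta^2+4\gamma}}\Bigr)\quad(\gamma<1),\qquad
\Phi\Bigl(-\frac{\sqrt{\gamma-1}\,\Delta^2}{2\gamma\sqrt{\Delta^2+4\gamma}}\Bigr)\quad(\gamma>1,\ \Sigma\propto I_p).
\end{equation}
They leave open general covariances for $\gamma>1$, non-Gaussian data, and class-dependent covariances. We treat these three questions together. Their proof uses rotation invariance, independence of the sample means and sample covariance, and Gaussianity of the test score. All three fail in our setting, and each failure changes the answer.

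\subsection{Contributions}
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item For $\gamma<1$, Theorem~\ref{T1} gives both class-conditional errors under unequal, possibly non-commuting, scale matrices. The coordinates need two moments and the radii need none.
\item For $\gamma>1$, Theorem~\ref{T2}, our main result, does the same for the pseudoinverse classifier when $\E r^{-6}<\infty$. The population spectrum is restricted only around its $n$th eigenvalue, so spikes of any size and power-law decay are allowed.
\item For spherical Gaussian scale mixtures, Theorem~\ref{T3} gives the whole risk curve, including $\gamma=1$, with no condition on the radial law. It shows that the second descent disappears exactly when the moment condition of Theorem~\ref{T2} fails.
\end{enumerate}

\subsection{Related Literature}

The earlier work falls into two groups: error formulas for linear classifiers, and random matrix results on inverses.

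For $p>n$, the closest results are those of \citet{RD98}, \citet{Cheng22} and \citet{Lu26}, all for Gaussian classes with a common covariance. \citet{DW18}, \citet{WJ18} and \citet{Zhang25} allow a general common covariance for ridge-regularized LDA. For $p<n$, non-Gaussian coordinates are studied by \citet{LY16} and elliptical data by \citet{EK11}, building on \citet{EK10}. \citet{ASV23} use the replica method to study convex empirical risk minimization for spherical scale mixtures, including those of infinite variance. The case $\gamma<1$ of Theorem~\ref{T3} is close to these works, and we do not present its form as new. For $p>n$, their results do not describe pseudoinverse LDA. An interpolating least-squares direction lies in the null space of the pooled covariance, whereas the pseudoinverse direction lies in its range. Non-Gaussian test scores of the kind in \eqref{eq:ebar} appear, for regularized estimators, in \citet{ML24} and \citet{Y26}.

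The pseudoinverse of a sample covariance matrix is analyzed by \citet{H11} and \citet{BP24}. The latter obtain its weighted trace moments for one population with bounded spectrum, $4+\varepsilon$ moments and no random radius. We follow them in recovering the pseudoinverse from a derivative at zero of a regularized problem. We also use the block linearization familiar from \citet{KY17}, and leave-one-out calculations in the tradition of \citet{SB95} and \citet{EK10}. Linear systems for products of resolvents of Gaussian mixtures appear in \citet{BC16}. We are not aware of an earlier error formula for pseudoinverse LDA with random radii or unequal covariances, or of the criterion $\E r^{-6}<\infty$.

\subsection{Organization}
Section~\ref{S2} defines the model and the classifier, and Section~\ref{S3} states the results. Section~\ref{S4} works out examples, and Section~\ref{S5} concludes. All proofs are in Appendix~\ref{SA}.

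\section{LDA Setup}\label{S2}

Class $k\in\{1,2\}$ contributes $n_k$ observations
\begin{equation}\label{eq:model}
x_{ki}=\mu_k+r_{ki}L_kz_{ki}\in\mathbb R^p,\qquad \Sigma_k:=L_kL_k^\top,
\end{equation}
where $r_{ki}>0$ is a random radius and $L_k$ is a deterministic invertible matrix. Write $n=n_1+n_2$, $\pi_k=n_k/n$, $\delta=\mu_1-\mu_2$ and $\sigma=(\sigma_1,\sigma_2)^\top=(1,-1)^\top$. Let $(r_k,z_k)$ be an independent copy of $(r_{ki},z_{ki})$, and put $w_k:=r_k^{-2}$. The class sample means are $\wh\mu_k$, and the pooled covariance is
\[
\wh\Sigma=\frac1n\sum_{k,i}(x_{ki}-\wh\mu_k)(x_{ki}-\wh\mu_k)^\top .
\]

\begin{definition}[Pseudoinverse LDA]
Let $\wh\beta=\wh\Sigma^+(\wh\mu_1-\wh\mu_2)$. A point $x$ receives label $1$ if $\wh\beta^\top\{x-(\wh\mu_1+\wh\mu_2)/2\}>0$, and label $2$ otherwise.
\end{definition}

Let $e_k$ be the probability, given the training sample, that a new point from class $k$ is misclassified. Set $R_{\rm LDA}=(e_1+e_2)/2$. The score of such a point is
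\begin{equation}\label{eq:score}
\tfrac12(\sigma_k\delta^\top\wh\beta-\wh\eta)+r_k\wh\beta^\top L_kz_k,\qquad
\wh\eta:=\wh\beta^\top(\wh\mu_1-\mu_1+\wh\mu_2-\mu_2).
\end{equation}
Our limits are described by deterministic counterparts $\beta$, $\eta$, $V_k$ of $\wh\beta$, $\wh\eta$, $\wh\beta^\top\Sigma_k\wh\beta$. With $g\sim\mathcal N(0,1)$ independent of $(r_k,z_k)$, define
\begin{equation}\label{eq:ebar}
\bar e_k(\beta,\eta,V_k):=\PP\Bigl(\delta^\top\beta-\sigma_k\eta+2\sigma_kr_k\bigl\{\beta^\top L_kz_k+(V_k-\beta^\top\Sigma_k\beta)^{1/2}g\bigr\}<0\Bigr).
\end{equation}
When $z_k$ is Gaussian, this is
\begin{equation}\label{eq:eG}
\bar e_k=\E\,\Phi\Bigl(-\frac{\delta^\top\beta-\sigma_k\eta}{2r_k\sqrt{V_k}}\Bigr).
\end{equation}

\section{Main Results}\label{S3}

Throughout, $\kappa\in(0,1)$ is a fixed constant, which may be arbitrarily small, and $\Sigma:=\Sigma_1$.

\begin{assumption}\label{A1}
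$p/n\to\gamma\in(0,\infty)$ and $\pi_1,\pi_2\ge\kappa$.
\end{assumption}
\begin{assumption}\label{A2}
All radii and coordinates in \eqref{eq:model} are independent. Within each class the radii are identically distributed, and the coordinates of the $z_{ki}$ are identically distributed with mean $0$ and variance $1$. These laws may depend on the class but not on $n$. Moreover, $\kappa\Sigma\preceq\Sigma_2\preceq\kappa^{-1}\Sigma$.
\end{assumption}
\begin{assumption}\label{A3}
$\Delta^2:=\delta^\top\Sigma^{-1}\delta$ is bounded.
\end{assumption}

Assumption~\ref{A2} compares the two scale matrices with each other and places no bound on their eigenvalues. The observations need not have a mean, in which case $\mu_k$ is a location parameter. The model of \citet{Lu26} has $r_k\equiv1$, Gaussian $z_k$, $\Sigma_1=\Sigma_2$ and $n_1=n_2$.

\subsection{Under-parameterized Regime}

For $\gamma<1$, let $t_1,t_2>0$ solve
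\begin{equation}\label{eq:u1}
t_k=\frac1n\tr(\Sigma_kF),\qquad F=\Bigl(\sum_l\pi_l\,\E\Bigl[\frac1{w_l+t_l}\Bigr]\Sigma_l\Bigr)^{-1}.
\end{equation}
Put $h_k=\E[w_k/(w_k+t_k)]$, and let $V_1,V_2$ solve the linear equations
\begin{equation}\label{eq:u2}
V_k=\delta^\top F\Sigma_kF\delta+\sum_l\frac{\tr(\Sigma_kF\Sigma_lF)}n\,
\E\Bigl[\frac{\pi_lV_l+w_l/(\pi_lh_l^2)}{(w_l+t_l)^2}\Bigr].
\end{equation}

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\gamma<1$. For large $n$, equations \eqref{eq:u1}--\eqref{eq:u2} have a unique solution. With
\[
\beta=F\delta,\qquad \eta=\sum_k\frac{\sigma_k}{\pi_k}\Bigl(\frac1{h_k}-1\Bigr),
\]
the quantity $V_k-\beta^\top\Sigma_k\beta$ is bounded below by a positive constant, and
\[
e_k-\bar e_k(\beta,\eta,V_k)\ip0,\qquad k=1,2.
\]
\end{theorem}

Here $\ip$ denotes convergence in probability. Every expectation in \eqref{eq:u1}--\eqref{eq:u2} has a bounded integrand, so the formula makes sense for all radial laws.

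\subsection{Over-parameterized Regime}

For $\gamma>1$ the classifier is no longer affine invariant, and the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$ matter. Taking $\kappa<\gamma-1$, we require that they do not collapse around index $n$:
\begin{equation}\label{eq:spec}
\lambda_{\lceil(1+\kappa)n\rceil}\ge\kappa\,\lambda_{\lfloor(1-\kappa)n\rfloor}.
\end{equation}
Suppose that $\E w_k^3<\infty$. By moving a constant from $r_k$ into $L_k$, we may assume $\E w_k=1$. Define
\[
v_k:=\E w_k^2-1,\qquad u_k:=\E w_k^3-(\E w_k^2)^2=\E\bigl[w_k(w_k-\E w_k^2)^2\bigr].
\]
Both numbers are nonnegative, and each vanishes only for a constant radius. Let $t_k>0$ and $\omega_k$ solve
\begin{equation}\label{eq:o1}
\begin{aligned}
t_k&=\frac1n\tr(\Sigma_kF_0),& F_0&=\Bigl(I_p+\sum_l\frac{\pi_l}{t_l}\Sigma_l\Bigr)^{-1},\\
\omega_k&=1+\frac1n\tr(\Sigma_kF_1),\quad& F_1&=F_0\Bigl(\sum_l\frac{\pi_l\omega_l}{t_l^2}\Sigma_l\Bigr)F_0 .
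\end{aligned}
\end{equation}
For $i,j\in\{0,1\}$, let $V_k^{ij}$ solve
\begin{equation}\label{eq:o2}
V_k^{ij}=\delta^\top F_i\Sigma_kF_j\delta+\sum_l\sum_{a=0}^i\sum_{b=0}^j\frac{\tr(\Sigma_kF_{i-a}\Sigma_lF_{j-b})}n\,\Gamma_l^{ab},
\end{equation}
where
\begin{gather*}
\Gamma_l^{00}=\frac{\pi_l}{t_l^2}V_l^{00}+\frac1{\pi_l},\qquad
\Gamma_l^{10}=\Gamma_l^{01}=\frac{\pi_l}{t_l^2}\Bigl(V_l^{10}-\frac{\omega_l}{t_l}V_l^{00}\Bigr),\\
\Gamma_l^{11}=\frac{\pi_l}{t_l^2}\Bigl(V_l^{11}-\frac{2\omega_l}{t_l}V_l^{10}+\frac{\omega_l^2+v_l}{t_l^2}V_l^{00}\Bigr)+\frac{u_l}{\pi_lt_l^2}.
\end{gather*}
Only the equation for $(t_1,t_2)$ is nonlinear. The pairs $\omega$, $V^{00}$, $V^{10}=V^{01}$ and $V^{11}$ are then found in turn from $2\times2$ linear systems with the same coefficient matrix.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1}--\ref{A3} and \eqref{eq:spec} hold with $\gamma>1$. Suppose that $\E r_k^{-6}<\infty$ for $k=1,2$, and normalize so that $\E r_k^{-2}=1$. For large $n$, equations \eqref{eq:o1}--\eqref{eq:o2} have a unique solution. With
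\[
\beta=F_1\delta,\qquad \eta=\sum_k\frac{\sigma_k}{\pi_k}(\omega_k-1+v_k),\qquad V_k=V_k^{11},
\]
the quantity $V_k-\beta^\top\Sigma_k\beta$ is bounded below by a positive constant, and
\[
e_k-\bar e_k(\beta,\eta,V_k)\ip0,\qquad k=1,2.
\]
\end{theorem}

The normalized training radii do not affect $\beta$. They shift the threshold through $v_k$ and change the variance through $v_k$ and $u_k$. Negative moments arise because an observation close to its class center creates a small nonzero sample eigenvalue, which the pseudoinverse amplifies. A distant observation creates a large eigenvalue, which the pseudoinverse suppresses.

\subsection{The Full Risk Curve}

In the spherical case the equations can be solved, and the remaining values of $\gamma$ and radial laws can also be treated.

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1}--\ref{A3} hold with $n_1=n_2$, $\Sigma_1=\Sigma_2\propto I_p$, $\Delta>0$ and Gaussian $z_k$. Let both radii have the law of an arbitrary random variable $r>0$, and put $w=r^{-2}$. Then
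\[
R_{\rm LDA}-\E\,\Phi\Bigl(-\frac{\Delta_*}{2r}\Bigr)\ip0,
\]
where $\Delta_*\ge0$ is given as follows.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\gamma<1$, let $t$ solve $\E[t/(w+t)]=\gamma$ and put $\chi=\gamma^{-1}\E[tw/(w+t)^2]$. Then
\[
\Delta_*^2=\Delta^4\Big/\Bigl\{\frac{\Delta^2}\chi+\frac{4\gamma^2}{t(1-\gamma)^2}\Bigr\}.
\]
\item If $\gamma>1$ and $\E r^{-6}<\infty$, normalize so that $\E w=1$, and let $v,u$ be as above. Then
\[
\Delta_*^2=\frac{(\gamma-1)\Delta^4}{\gamma^2\bigl\{(\Delta^2+4\gamma)\bigl(1+v\frac{\gamma-1}\gamma\bigr)+4u(\gamma-1)^2\bigr\}} .
\]
\item If $\gamma=1$, or if $\gamma>1$ and $\E r^{-6}=\infty$, then $\Delta_*=0$, so that $R_{\rm LDA}\ip1/2$.
\end{enumerate}
\end{theorem}

Setting $r\equiv1$ recovers both formulas in \eqref{eq:lu}. For fixed $\Delta>0$, the risk reaches $1/2$ at $\gamma=1$ for every radial law. It falls below $1/2$ again if and only if $\E r^{-6}<\infty$.

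\section{Examples}\label{S4}

\subsection{Effect of Covariance Structure}

Condition \eqref{eq:spec} holds for AR(1) and compound-symmetry matrices with fixed correlation in $[0,1)$, and for $\lambda_j\asymp j^{-\alpha}$ with any $\alpha>0$. It also holds for a well-conditioned matrix plus $o(n)$ spikes of any size.

Unequal covariances bias the threshold even in a balanced sample. Take Gaussian classes with $n_1=n_2$, $\Sigma_1=\zeta I_p$, $\Sigma_2=I_p$ and $\gamma>1$. Then $F_1=f_1I_p$ with $f_1>0$, and $\eta=2\gamma f_1(\zeta-1)+o(1)$. By \eqref{eq:eG}, the limiting error of class~1 exceeds $1/2$ exactly when $\|\delta\|^2<2\gamma(\zeta-1)$.

\subsection{Non-Gaussian Data}

The quantities $\beta,\eta,V_k$ do not depend on the law of the coordinates. If $\|L_k^\top\beta\|_\infty\to0$, Lindeberg's theorem reduces \eqref{eq:ebar} to \eqref{eq:eG} up to $o(1)$. In particular, \eqref{eq:lu} holds for balanced classes with $r_k\equiv1$, $L_k=I_p$ and $\|\delta\|_\infty\to0$ under a finite variance alone.

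For the multivariate $t$ distribution with any $\nu>0$ degrees of freedom, $w\sim\chi^2_\nu/\nu$. Hence $v=2/\nu$ and $u=2(\nu+2)/\nu^2$, and the limiting risk is the $t_\nu$ distribution function at $-\Delta_*/2$. For the symmetric multivariate Laplace distribution, $r^2$ is exponential and $\E r^{-6}=\infty$. At $\gamma=2$ and $\Delta=4$, Theorem~\ref{T3} gives risks of about $0.21$ for Gaussian data and $0.36$ for Cauchy data, and exactly $1/2$ for Laplace data.

Among the laws in Theorem~\ref{T3} with $\E w=1$, the Gaussian has the smallest limiting risk, strictly so for $\gamma\ne1$. In case (a), Jensen's inequality gives $\chi\le1-\gamma$ and $t\le\gamma/(1-\gamma)$. In case (b), $u,v\ge0$. Thus $\Delta_*$ is at most its Gaussian value, and the claim follows from the strict convexity of $w\mapsto\Phi(-\Delta_*\sqrt w/2)$ for $\Delta_*>0$.

\section{Conclusion}\label{S5}

We have derived the asymptotic errors of pseudoinverse LDA for non-Gaussian classes with different scale matrices. Beyond the interpolation threshold, the obstacle to learning is the presence of observations unusually close to their class center. Heavy upper tails do not remove the second descent.

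The cases $\gamma=1$ and $\E r^{-6}=\infty$ are settled here only for spherical Gaussian scale mixtures. Extending them to the general model remains open, as do spectra violating \eqref{eq:spec} and rates of convergence.

\appendix
\section{Theoretical Proofs}\label{SA}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $s_{\min}$ for the least singular value, and $P_\cL$ for the orthogonal projection onto $\cL$. The symbols $\lesssim,\gtrsim,\asymp$ and the word ``bounded'' refer to constants independent of $n$. ``W.h.p.'' means with probability tending to one. Besides standard moment and concentration inequalities and the Bai--Yin theorem on extreme singular values, we use the following results.

\begin{enumerate}[label=(R\arabic*),itemsep=2pt]
\item \citep{T16}. Let $Z$ be $N\times m$ with i.i.d.\ entries from a fixed non-degenerate law, and let $N\ge(1+\varepsilon)m$. There is $c>0$, depending only on $\varepsilon$ and the law, such that $\PP(s_{\min}(Z+B)\le c\sqrt N)\le e^{-cN}$ for $N\ge1/c$ and every deterministic $B$.
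\item \citep{SS12}. Let $\vartheta\in(0,1)$. An orthogonal projection matrix of rank $m$ on $\mathbb R^p$ has a submatrix of $\lfloor\vartheta^2m\rfloor$ columns with $s_{\min}\ge(1-\vartheta)\sqrt{m/p}$.
\item (Mendelson's small-ball inequality; \citealp[Proposition~5.1]{Tr15}.) Let $f_1,\dots,f_m$ be i.i.d.\ random vectors, and let $f=m^{-1/2}\sum_i\pm f_i$ with independent uniform signs. For a set $E$ and $\xi,x>0$, with probability at least $1-e^{-x^2/2}$,
\[
\inf_{y\in E}\Bigl(\sum_i(f_i^\top y)^2\Bigr)^{1/2}\ge\xi\sqrt m\inf_{y\in E}\PP(|f_1^\top y|\ge2\xi)-2\,\E\sup_{y\in E}f^\top y-\xi x .
\]
\item \citep{CW01}. A nonzero nonnegative quadratic polynomial $f$ of a standard Gaussian vector satisfies $\PP(f\le\varepsilon\E f)\le C\sqrt\varepsilon$, with $C$ universal.
\end{enumerate}

\subsection{Whitening and a Regularized Path}

Number the observations $1,\dots,n$, and let $\mathcal I_k$ be the indices of class $k$. A class-level quantity with subscript $i$ refers to the class of observation $i$. Put
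\[
T_k=\Sigma^{-1/2}L_k,\qquad C_k=T_kT_k^\top,\qquad b=\Sigma^{-1/2}\delta,
\]
so that $\kappa I\preceq C_k\preceq\kappa^{-1}I$ and $\|b\|=\Delta$. Let $X$ be the $p\times n$ matrix with columns $X_i=n^{-1/2}T_iz_i$. Let $W=\diag(w_1,\dots,w_n)$, where $w_i=r_i^{-2}$ for the radius $r_i$ of observation $i$. Let $J$ be the $n\times2$ matrix with entries $J_{ik}=(w_i/n)^{1/2}1\{i\in\mathcal I_k\}$.

Multiplying all data by a constant changes neither $e_k$ nor $\bar e_k$. For $\gamma>1$ we therefore assume $\lambda_n=1$. For $s\in[0,1]$, define
\[
(A_s,\rho_s)=\begin{cases}(sI,\,1),&\gamma<1,\\ (\Sigma^{-1}+s^2I,\,s),&\gamma>1,\end{cases}
\qquad D_s=\rho_sW,\qquad
\cH_s=\begin{pmatrix}A_s&X\\X^\top&-D_s\end{pmatrix}.
\]
Write $d_i=\rho_sw_i$. We omit $s$ when it is fixed. \emph{In Lemmas~\ref{L1}--\ref{L4} we assume, when $\gamma>1$, that $w_1,w_2$ are bounded.} This restriction is removed in the proof of Theorem~\ref{T2}.

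Let $N(S)$ be $n^{-1}$ times the number of eigenvalues of $A_s$ in $S$, and let $\nu(S)=\sum_k\pi_k\PP(\rho_sw_k\in S)$. There is a constant $a\in(0,1)$ such that, for all $s$ and large $n$,
\begin{equation}\label{eq:count}
N[0,a)+a\le\nu[0,1/a],\qquad \nu[0,a)+a\le N[0,1/a].
\end{equation}
For $\gamma<1$, this holds because $N[0,1/a]=p/n$, while $\nu[0,1/a]\to1$ and $\nu[0,a)\to0$ as $a\downarrow0$. For $\gamma>1$ and small $a$, we have $\nu[0,1/a]=1$, and \eqref{eq:spec} gives $N[0,a)\le1-\kappa$ and $N[0,1/a]\ge1+\kappa$. After decreasing $a$, \eqref{eq:count} also holds w.h.p.\ with $\nu$ replaced by the empirical law of the $d_i$.

For $t\in(0,\infty)^2$, set
\[
\phi_k=\frac1{\rho_sw_k+t_k},\qquad Q=\Bigl(A_s+\sum_l\pi_l\E[\phi_l]C_l\Bigr)^{-1},\qquad \Psi_k(t)=\frac1n\tr(C_kQ),\qquad h_k=\E[w_k\phi_k].
\]
Unless stated otherwise, these are evaluated at the solution of $t=\Psi(t)$. A prime denotes the same quantity at a second parameter $s'$, and a dot denotes $d/ds$. Define
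\[
M_{kl}=\frac1n\tr(C_kQC_lQ'),\qquad \cK_{kl}=\pi_lM_{kl}\E[\phi_l\phi_l'],
\]
and let $V_k(s,s')$ solve
\begin{equation}\label{eq:V}
V_k=b^\top QC_kQ'b+\sum_lM_{kl}\Gamma_l,\qquad
\Gamma_l=\pi_l\E[\phi_l\phi_l']V_l+\frac{\E[w_l\phi_l\phi_l']}{\pi_lh_lh_l'} .
\end{equation}

\begin{lemma}\label{L1}
For large $n$, the following hold uniformly in $s,s'\in[0,1]$. The equation $t=\Psi(t)$ has a unique positive solution, and $t_k\asymp h_k\asymp1$. If $\tilde t_1,\tilde t_2\asymp1$, then $\|\tilde t-t\|\lesssim\|\tilde t-\Psi(\tilde t)\|$. The matrix $(I-\cK)^{-1}$ is bounded. The functions $t,Q,h,V$ and their derivatives of each fixed order are bounded.
\end{lemma}

\begin{proof}
\step{Existence.} Clip the coordinates of $\Psi$ to $[1/L,L]$, where $L$ is a large constant. The clipped map has a fixed point $t$ by Brouwer's theorem. Since $\Psi_1/\Psi_2\in[\kappa^2,\kappa^{-2}]$, the same is true of $t_1/t_2$. Put $g=\sum_k\pi_k\E\phi_k$, and note that
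\[
(A+gI/\kappa)^{-1}\preceq Q\preceq(A+\kappa gI)^{-1},\qquad \sum_k\pi_k\E[\phi_k]\Psi_k=\frac1n\tr(I-AQ).
\]
If some $t_k=L$, then $t\le\Psi(t)$ coordinatewise and $g\lesssim1/L$. Hence
\[
\nu[0,1/a]-O(1/L)\le\sum_k\pi_k\E[t_k\phi_k]\le\frac1n\tr(I-AQ)\le N[0,a)+O(1/L).
\]
If some $t_k=1/L$, then $t\ge\Psi(t)$. The bound $\Psi_k\ge\kappa a/(a^{-1}+g/\kappa)$ then forces $g\gtrsim L$, and
\[
\nu[0,a)+O(1/L)\ge\sum_k\pi_k\E[t_k\phi_k]\ge\frac1n\tr(I-AQ)\ge N[0,1/a]-O(1/L).
\]
Both cases contradict \eqref{eq:count} for large $L$. Thus $t=\Psi(t)\in(1/L,L)^2$, and consequently $h_k\asymp1$.

\step{Stability.} Take $s'=s$, and let $t$ range over any fixed compact box in $(0,\infty)^2$. There $g\asymp1$, so $\|Q\|\lesssim1$, $\Psi_k\asymp1$ and $M_{kl}\asymp1$. The Jacobian of $\Psi$ is $\cK$, whose entries are nonnegative. From $Q=QQ^{-1}Q$,
\[
\Psi_k-\sum_l\cK_{kl}t_l=\frac1n\tr(C_kQAQ)+\sum_l\pi_lM_{kl}\E[\rho w_l\phi_l^2]\gtrsim N[a,1/a]+\nu[a,1/a]\ge2a .
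\]
For the trace we used $\|Qe\|\ge e^\top Qe\gtrsim1$, valid for each unit eigenvector $e$ of $A$ with eigenvalue at most $1/a$. The last inequality is the sum of the two in \eqref{eq:count}. It follows that $\log t\mapsto\log\Psi(t)$ has Lipschitz constant at most $1-c$ in the maximum norm on the box, with $c>0$ independent of $n$. This gives uniqueness and the stability bound.

\step{Smoothness.} At the solution, $\sum_l\cK_{kl}(s,s)t_l\le(1-c)t_k$. By Cauchy--Schwarz,
\[
\sum_l|\cK_{kl}(s,s')|(t_lt_l')^{1/2}\le(1-c)(t_kt_k')^{1/2},
\]
so $(I-\cK)^{-1}$ is bounded. The partial derivatives in $(s,t)$ of $Q$, $\phi_k$, $w_k^{1/2}\phi_k$ and $w_k\phi_k$ are bounded. Implicit differentiation of $t=\Psi(t)$ and of \eqref{eq:V} finishes the proof.
\end{proof}

\subsection{Invertibility under Two Moments}

With only two moments, $\|X\|$ may diverge. The next lemma does not require a bound on it.

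\begin{lemma}\label{L2}
Fix $s\in[0,1]$ and let $\Lambda=I_p\oplus(I_n+D)^{1/2}$. W.h.p., $\cH$ is invertible and $\|\Lambda\cH^{-1}\Lambda\|\lesssim1$.
\end{lemma}

\begin{proof}
Condition on radii that satisfy the empirical version of \eqref{eq:count}. Let $P_-$ and $P_+$ be the spectral projections of $A$ on $[0,a)$ and $[0,1/a]$. Let $U_-=\{i:d_i<a\}$ and $U_+=\{i:d_i\le1/a\}$. Write $X_U$ for the submatrix with columns in $U$. By the law of large numbers, $\|X\|_F^2\le Cn$ w.h.p. On this event, for every $\varepsilon>0$,
\begin{equation}\label{eq:frob}
\text{each $X_U$ has at most $\varepsilon n$ singular values above $(C/\varepsilon)^{1/2}$.}
\end{equation}

\step{Projected columns.} Suppose that a subspace $\cL$ is independent of $X_U$ and $\dim\cL\ge|U|+\varepsilon n$. We claim that w.h.p., uniformly in these choices,
\begin{equation}\label{eq:smin}
s_{\min}(P_\cL X_U)\ge c_\varepsilon>0 .
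\end{equation}
First let $U\subset\mathcal I_k$, and write $X_U=n^{-1/2}T_kZ$. If $P$ projects onto $T_k^\top\cL$, then $\|P_\cL T_kz\|\ge\kappa^{1/2}\|Pz\|$ for all $z$. By (R2), there is a set $S$ of at least $|U|+\varepsilon n/2$ coordinates whose column submatrix $P_S$ has $s_{\min}(P_S)\gtrsim1$. Now $P_S^+PZ=Z_S+B$, where $Z_S$ consists of the rows of $Z$ in $S$ and $B$ depends only on the other rows. Applying (R1) conditionally on $B$ gives \eqref{eq:smin}.

For general $U$, apply this case to $U\cap\mathcal I_1$ and the part of $\cL$ orthogonal to the columns in $U\cap\mathcal I_2$. This gives $\|P_\cL X_U\alpha\|\gtrsim\|\alpha_{U\cap\mathcal I_1}\|$ for all $\alpha$. Exchanging the classes proves the claim.

\step{A lower bound on $\mathbb R^n$.} Let $\cL$ be the part of the range of $P_+$ orthogonal to the top $\lfloor an/2\rfloor$ left singular vectors of $X_{U_-^c}$. It is independent of $X_{U_-}$ and has dimension at least $|U_-|+an/2$. Also $\|P_\cL X_{U_-^c}\|\lesssim1$ by \eqref{eq:frob}. Hence \eqref{eq:smin} gives, w.h.p.,
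\begin{equation}\label{eq:col}
\|\alpha\|\lesssim\|P_+X\alpha\|+\|\alpha_{U_-^c}\|\qquad\text{for all }\alpha\in\mathbb R^n .
\end{equation}

\step{A lower bound on $\mathbb R^p$.} We show that, w.h.p.,
\begin{equation}\label{eq:row}
\|y\|\lesssim\|X_{U_+}^\top y\|+\|(I-P_-)y\|\qquad\text{for all }y\in\mathbb R^p .
\end{equation}
Let $m$ be the rank of $P_-$, so that $|U_+|\ge m+an$, and fix a small $\varepsilon>0$. Choose disjoint sets $U',U''\subset U_+$, where $U'$ consists of $\lfloor an/2\rfloor$ indices from a single class $k$ and $|U''|=(m-\lceil\varepsilon n\rceil)_+$.

By \eqref{eq:smin}, $X_{U''}^\top$ is bounded below on the range of $P_-X_{U''}$, which has codimension at most $\lceil\varepsilon n\rceil$ in the range of $P_-$. By \eqref{eq:frob}, it is bounded above on a subspace of codimension at most $\varepsilon n$ in the kernel of $P_-$. On the sum of these two subspaces, the quadratic form of
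\[
G=X_{U''}X_{U''}^\top+I-P_-
\]
is therefore at least $\tilde c_\varepsilon^2\|y\|^2$, for some $\tilde c_\varepsilon>0$. So the spectral projection $\Pi$ of $G$ on $[0,\tilde c_\varepsilon^2)$ has rank at most $3\varepsilon n$. A unit vector for which the right side of \eqref{eq:row} is less than $\varepsilon\tilde c_\varepsilon$ must belong to
\[
E=\{y:\|y\|=1,\ \|(I-\Pi)y\|\le\varepsilon\}.
\]

The set $E$ is independent of $X_{U'}$, so we may apply (R3) to $f_i=T_kz_i$, $i\in U'$. The vector $f$ there has covariance $C_k$, and
\[
\E\sup_{y\in E}f^\top y\le\E\|\Pi f\|+\varepsilon\E\|f\|\lesssim\sqrt{\varepsilon n}.
\]
For a unit vector $e$, the Marcinkiewicz--Zygmund and Jensen inequalities give
\[
\E|e^\top z_k|\gtrsim\E\Bigl(\sum_je_j^2z_{k,j}^2\Bigr)^{1/2}\ge\E|z_{k,1}|>0,
\]
where $z_{k,j}$ are the coordinates of $z_k$. By Paley--Zygmund, the small-ball probability in (R3) is bounded below for some constant $\xi$. None of these constants depends on $\varepsilon$. Taking $\varepsilon$ small and $x=n^{1/4}$ gives $\inf_E\|X_{U'}^\top y\|\gtrsim1$ w.h.p. This proves \eqref{eq:row}.

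\step{Conclusion.} Suppose that $\cH(y;\alpha)=\Lambda(f;g)$. Put $\ell=\|\Lambda(y;\alpha)\|$ and $\ell_0=\|(f;g)\|$. Multiply the first block equation by $y^\top$ and the second by $\alpha^\top$, and subtract. This gives
\[
y^\top Ay+\alpha^\top D\alpha\le\ell\ell_0 .
\]
Each of $(I-P_-)y$, $P_+Ay$, $\alpha_{U_-^c}$ and $(D\alpha)_{U_+}$ thus has squared norm at most $\ell\ell_0/a$. Moreover, $P_+X\alpha=P_+(f-Ay)$ and $X_{U_+}^\top y=(D\alpha+(I+D)^{1/2}g)_{U_+}$. Now \eqref{eq:col} and \eqref{eq:row} give $\ell^2\lesssim\ell_0^2+\ell\ell_0$, that is, $\ell\lesssim\ell_0$.
\end{proof}

\subsection{Limits along the Path}

\begin{lemma}\label{L3}
Fix $s,s'\in(0,1]$, and let $b\in\mathbb R^p$ and $c,c'\in\mathbb R^2$ be any bounded deterministic vectors. Put $(y;\alpha)=\cH_s^{-1}(b;Jc)$ and $(y';\alpha')=\cH_{s'}^{-1}(b;Jc')$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\max_{f\in\mathcal F}|f^\top(y-Qb)|\ip0$ for every deterministic bounded set $\mathcal F$ of $O(n)$ vectors;
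\item $(J^\top\alpha)_k+\pi_kh_kc_k\ip0$;
\item the quantities $Y_k=y^\top C_ky'$ satisfy
\[
Y_k=b^\top QC_kQ'b+\sum_l\pi_lM_{kl}\bigl\{\E[\phi_l\phi_l']Y_l+c_lc_l'\E[w_l\phi_l\phi_l']\bigr\}+o_p(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume first that the coordinates are bounded. Write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $\PP(|\xi|>n^\varepsilon a_n)=O(n^{-K})$ for all $\varepsilon,K>0$, uniformly in any indices. For polynomially bounded $\xi$, such a bound passes to all moments.

If $f$ and $B$ are bounded and independent of $X_i$, the Hoeffding and Hanson--Wright inequalities give
\[
f^\top X_i\prec n^{-1/2},\qquad X_i^\top BX_i-n^{-1}\tr(BC_i)\prec n^{-1/2}.
\]
We also use a consequence of Burkholder's inequality. Suppose that $\xi$ and $\xi_{(i)}$ are bounded functions of the sample, that $\xi_{(i)}$ does not involve observation $i$, and that $\xi-\xi_{(i)}\prec n^{-1}$ for all $i$. Then $\xi-\E\xi\prec n^{-1/2}$, and we say that $\xi$ concentrates.

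\step{Leaving one observation out.} Let $R=(A+XD^{-1}X^\top)^{-1}$, so that $y=R(b+XD^{-1}Jc)$. Since $s>0$, the matrices $R$, $RXD^{-1/2}$ and $D^{-1/2}J$ are surely bounded, and hence so is $y$. The same holds for the versions $R_{(i)},y_{(i)}$ computed without observation $i$. With $q_i=X_i^\top R_{(i)}X_i$,
\begin{equation}\label{eq:loo}
R=R_{(i)}-\frac{R_{(i)}X_iX_i^\top R_{(i)}}{d_i+q_i},\quad
y=y_{(i)}-R_{(i)}X_i\alpha_i,\quad
\alpha_i=\frac{X_i^\top y_{(i)}-(w_i/n)^{1/2}c_i}{d_i+q_i}.
\end{equation}

\step{Trace terms.} Let $B$ be deterministic and bounded. By \eqref{eq:loo}, $|\tr B(R-R_{(i)})|\lesssim1$, so $n^{-1}\tr(BR)$ concentrates. Thus $q_i-\tilde t_i\prec n^{-1/2}$, where $\tilde t_k=n^{-1}\E\tr(C_kR)\lesssim1$.

We also have $\tilde t_k\gtrsim1$. Indeed, w.h.p.\ the part of the range of $P_+$ orthogonal to the columns in $U_-$ has dimension at least $an$. On it, the quadratic form of $R^{-1}$ is at most $(1+\|X\|^2)/a$, which is bounded w.h.p.\ by Bai--Yin.

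Let $\tilde Q$ and $\tilde\phi_i=(d_i+\tilde t_i)^{-1}$ correspond to $\tilde t$. The resolvent identity and $RX_i/d_i=R_{(i)}X_i/(d_i+q_i)$ give
\begin{align*}
\frac1n\tr B(R-\tilde Q)&=\frac1n\sum_i\Bigl\{\E[\tilde\phi_i]\frac{\tr(BRC_i\tilde Q)}n-\frac{X_i^\top\tilde QBR_{(i)}X_i}{d_i+q_i}\Bigr\}\\
&=\sum_k\frac{\tr(BRC_k\tilde Q)}n\cdot\frac1n\sum_{i\in\mathcal I_k}(\E\tilde\phi_i-\tilde\phi_i)+O_\prec(n^{-1/2})\prec n^{-1/2}.
\end{align*}
Taking $B=C_k$ and using Lemma~\ref{L1} gives $\|\tilde t-t\|\prec n^{-1/2}$. Hence $n^{-1}\tr B(R-Q)\prec n^{-1/2}$ and $q_i-t_i\prec n^{-1/2}$.

Put $\phi_i=(d_i+t_i)^{-1}$. Since $(1+w_i)\phi_i$ is bounded,
\begin{equation}\label{eq:al}
\alpha_i^\circ:=\phi_i\{X_i^\top y_{(i)}-(w_i/n)^{1/2}c_i\}\prec n^{-1/2},\qquad (1+w_i^{1/2})(\alpha_i-\alpha_i^\circ)\prec n^{-1}.
\end{equation}
Also, $(1+w_i^{1/2})\alpha_i^\circ$ is surely bounded. This justifies taking expectations below without moment conditions on the radii.

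\step{Linear terms.} By \eqref{eq:loo} and \eqref{eq:al}, both $f^\top y$ and $y^\top By'$ concentrate for bounded deterministic $f,B$. The equation $Ay+X\alpha=b$ can be written as
\begin{equation}\label{eq:key}
y-Qb=Q\sum_i\bigl(n^{-1}\E[\phi_i]C_iy-X_i\alpha_i\bigr).
\end{equation}
Put $\zeta_i=n^{-1}\E[\phi_i]C_iy_{(i)}-X_i\alpha_i^\circ$. Given the other observations, $\zeta_i$ has mean zero, because $X_i$ is centered and independent of $w_i$. By \eqref{eq:key},
\[
f^\top(y-Qb)=\sum_if^\top Q\zeta_i+O_\prec(n^{-1/2}).
\]
Taking expectations and using concentration gives $f^\top(y-Qb)\prec n^{-1/2}$. A union bound proves (a).

\step{Quadratic terms.} Multiply \eqref{eq:key} by $y'^\top C_k$, and substitute $y'=y'_{(i)}-R'_{(i)}X_i\alpha_i'$ in the $i$th summand. For $i\in\mathcal I_l$ we have $X_i^\top R'_{(i)}C_kQX_i-M_{kl}\prec n^{-1/2}$. Therefore
\[
Y_k-y'^\top C_kQb=\sum_iy_{(i)}'^\top C_kQ\zeta_i+\sum_lM_{kl}\sum_{i\in\mathcal I_l}\alpha_i^\circ\alpha_i'^\circ+O_\prec(n^{-1/2}).
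\]
The first sum has mean zero. Given the other observations, the mean of $\alpha_i^\circ\alpha_i'^\circ$ is
\[
n^{-1}\bigl\{\E[\phi_l\phi_l']\,y_{(i)}^\top C_ly'_{(i)}+c_lc_l'\E[w_l\phi_l\phi_l']\bigr\}.
\]
Taking expectations, and using concentration and (a), proves (c).

\step{Sample-mean terms.} The vector $y$ attains the minimum in
\[
\mathcal E(c)=\min_x\bigl\{x^\top Ax-2b^\top x+\|D^{-1/2}(X^\top x-Jc)\|^2\bigr\}.
\]
This minimum is surely bounded. Deleting observation $i$ lowers it by
\[
\{X_i^\top y_{(i)}-(w_i/n)^{1/2}c_i\}^2/(d_i+q_i)\prec n^{-1},
\]
so it concentrates. It is quadratic in $c$, with gradient $-2J^\top\alpha$. Each coordinate of the gradient equals a central difference of step one, so $J^\top\alpha$ is bounded and concentrates too. By \eqref{eq:al},
\[
(J^\top\alpha)_k=\sum_{i\in\mathcal I_k}(w_i/n)^{1/2}\alpha_i^\circ+O_\prec(n^{-1/2}).
\]
The sum has mean $-\pi_kh_kc_k$, which proves (b).

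\step{Unbounded coordinates.} Fix $\varepsilon\in(0,1/2)$. For each class, choose a finite partition of $\mathbb R$ such that the conditional mean $\bar z$ of a coordinate $z$, given its cell, satisfies $\E(z-\bar z)^2\le\varepsilon$. Build $\bar X$ from the variables $\bar z$, and $\tilde X$ from their standardized versions. The solution $(\tilde y;\tilde\alpha)$ based on $\tilde X$ satisfies (a)--(c).

In the following bounds, $n\to\infty$ first and the constants do not depend on $\varepsilon$. By Bai--Yin, $\|\bar X-\tilde X\|\lesssim\varepsilon$ w.h.p. Also $\|\tilde y\|\lesssim1$, and $\|\tilde\alpha\|=O_p(1)$ by \eqref{eq:al} and $\E\sum_i(\alpha_i^\circ)^2\lesssim1$.

Condition on the radii and on the cells of all coordinates. This fixes $\tilde y$ and $\tilde\alpha$, and the differences $z-\bar z$ are then independent and centered. Their conditional variances are bounded independent variables with mean at most $\varepsilon$. By Hoeffding's inequality, all row and column sums of these variances are $O(\varepsilon n)$ w.h.p. Taking conditional second moments gives
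\[
\|(X-\tilde X)\tilde\alpha\|+\|(X-\tilde X)^\top\tilde y\|=O_p(\sqrt\varepsilon).
\]
Since
\[
\cH(y-\tilde y;\alpha-\tilde\alpha)=-\bigl((X-\tilde X)\tilde\alpha;\,(X-\tilde X)^\top\tilde y\bigr),
\]
Lemma~\ref{L2} gives $\|y-\tilde y\|+\|J^\top(\alpha-\tilde\alpha)\|=O_p(\sqrt\varepsilon)$. The same applies at $s'$. The deterministic quantities in (a)--(c) do not depend on $\varepsilon$, so letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

We now connect the path to the classifier. Consider the following equations in $(\theta,\alpha,c)$:
\begin{equation}\label{eq:sys}
A_s\theta+X\alpha=b,\qquad X^\top\theta-\rho_sW\alpha=Jc,\qquad J^\top\alpha=-\sigma .
\end{equation}
Let $\cG_s=\cH_s^{-1}$ have blocks $\cG_s^{ij}$, and put $B_s=-J^\top\cG_s^{22}J$. When $\cH_s$ and $B_s$ are invertible, the unique solution has
\begin{equation}\label{eq:sol}
c(s)=B_s^{-1}(\sigma+J^\top\cG_s^{21}b),\qquad \theta_s=\cG_s^{11}b+\cG_s^{12}Jc(s).
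\end{equation}
Let $a_k=\Sigma^{-1/2}(\wh\mu_k-\mu_k)$ and $S=\Sigma^{-1/2}\wh\Sigma\Sigma^{-1/2}$. Then
\[
XW^{-1}J=(\pi_1a_1,\pi_2a_2),\qquad J^\top W^{-1}J=\diag(\pi_k),\qquad S=XW^{-1}X^\top-\sum_k\pi_ka_ka_k^\top .
\]
Multiplying the middle equation of \eqref{eq:sys} by $J^\top W^{-1}$, and then by $XW^{-1}$, gives
\begin{equation}\label{eq:link}
a_k^\top\theta_s=c_k(s)-\rho_s\sigma_k/\pi_k,\qquad (S+\rho_sA_s)\theta_s=\rho_s(b+a_1-a_2).
\end{equation}

\begin{lemma}\label{L4}
W.h.p., $\cH_0$ and $B_0$ are invertible, and $B_0-\diag(\pi_kh_k(0))\ip0$. The quantities
\begin{equation}\label{eq:three}
f^\top(\theta_s-Q_sb),\qquad c_k(s)-\frac{\sigma_k}{\pi_kh_k(s)},\qquad \theta_s^\top C_k\theta_{s'}-V_k(s,s')
\end{equation}
tend to zero in probability at $s=s'=0$, and so do their derivatives $\partial_s$ and $\partial_s\partial_{s'}$ there. The convergence is uniform over $f\in\mathcal F$, for $\mathcal F$ as in Lemma~\ref{L3}.
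\end{lemma}

\begin{proof}
Take $\Lambda$ at $s=0$. The matrix $\Lambda^{-1}(\cH_s-\cH_0)\Lambda^{-1}$ is a polynomial in $s$ with bounded coefficients and no constant term. By Lemma~\ref{L2}, there is a constant $s_0>0$ such that, w.h.p., $\Lambda\cG_s\Lambda$ and its first two derivatives are bounded on $[0,s_0]$. Since $(I+D_0)^{-1/2}J$ is bounded, the same is true of $B_s$, $\cG_s^{11}$ and $\cG_s^{12}J$.

Apply Lemma~\ref{L3}(b) with $b=0$, and then with $c=0$. For each fixed $s>0$, this gives
\[
B_s-\diag(\pi_kh_k(s))\ip0,\qquad J^\top\cG_s^{21}b\ip0 .
\]
By the derivative bounds, both limits are uniform on $[0,s_0]$. Hence, w.h.p., $B_s^{-1}$ is bounded on this interval, and so are $c(s)$, $\theta_s$ and their first two derivatives.

By \eqref{eq:sol}, the second quantity in \eqref{eq:three} tends to zero. For fixed $s>0$, the vector $\theta_s$ is therefore within $o_p(1)$ in norm of the vector $y$ of Lemma~\ref{L3} with $c_k=\sigma_k/(\pi_kh_k)$. Parts (a) and (c) of that lemma, and the bound on $(I-\cK)^{-1}$, show that the other two quantities tend to zero for fixed $s,s'\in(0,s_0]$.

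Finally, $\theta_0=\theta_s+O(s)$ and $\dot\theta_0=(\theta_{2s}-\theta_s)/s+O(s)$ in norm, and likewise for $c$. By Lemma~\ref{L1}, the corresponding differences of $Q$, $1/h$ and $V$ approximate their values and derivatives at zero with error $O(s)$. Let $n\to\infty$ and then $s\downarrow0$.
\end{proof}

\begin{lemma}\label{L5}
Suppose that $V_k\lesssim1$ and $V_k-\beta^\top\Sigma_k\beta\gtrsim1$. If
\begin{equation}\label{eq:need}
\|L_k^\top(\wh\beta-\beta)\|_\infty+|\delta^\top(\wh\beta-\beta)|+|\wh\eta-\eta|+|\wh\beta^\top\Sigma_k\wh\beta-V_k|\ip0,
\end{equation}
then $e_k-\bar e_k(\beta,\eta,V_k)\ip0$.
\end{lemma}

\begin{proof}
Put $\wh\psi=L_k^\top\wh\beta$ and $\psi=L_k^\top\beta$. Choose $\varepsilon_n\to0$ with $\|\wh\psi-\psi\|_\infty=o_p(\varepsilon_n)$, and let $U=\{j:|\psi_j|>\varepsilon_n\}$. Since $|U|\lesssim\varepsilon_n^{-2}$, we have $\|(\wh\psi-\psi)_U\|\ip0$. Outside $U$, the largest coordinates of both vectors tend to zero, so Lindeberg's theorem applies there.

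It follows that the conditional characteristic function of $\wh\psi^\top z_k$ and the characteristic function of $\psi^\top z_k+(V_k-\|\psi\|^2)^{1/2}g$ both equal
\[
\E\exp\{\mathrm ix\,\psi_U^\top(z_k)_U\}\,\exp\{-x^2(V_k-\|\psi_U\|^2)/2\}+o_p(1).
\]
The laws of the second variable are tight and have uniformly bounded densities. Passing to subsequences shows that the two distribution functions are uniformly close, in probability. Now use \eqref{eq:score} and integrate over $r_k$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{T1}]
At $s=s'=0$, the equations $t=\Psi(t)$ and \eqref{eq:V} are \eqref{eq:u1} and \eqref{eq:u2}, with $Q_0=\Sigma^{1/2}F\Sigma^{1/2}$. Lemma~\ref{L1} gives existence, uniqueness and boundedness. The Neumann series for $(I-\cK)^{-1}$ has nonnegative entries, so $V_l\ge0$. Hence $V_k-\beta^\top\Sigma_k\beta=\sum_lM_{kl}\Gamma_l\gtrsim1$.

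When $\cH_0$ and $B_0$ are invertible, \eqref{eq:sys} is solvable for every $b$. By \eqref{eq:link}, $S$ is then invertible, and
\[
\wh\beta=\Sigma^{-1/2}\theta_0,\qquad \wh\eta=\sum_k\{c_k(0)-\sigma_k/\pi_k\}.
\]
Apply Lemma~\ref{L4} with $\mathcal F$ consisting of $b$ and the columns of $T_1,T_2$. This gives \eqref{eq:need}, and Lemma~\ref{L5} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
\step{The pseudoinverse as a derivative.} Suppose that $\cH_0$ and $B_0$ are invertible. For any radii, $\vartheta_s=\Sigma^{-1/2}\theta_s$ is then smooth near zero. By \eqref{eq:link},
\[
(\wh\Sigma+sI+s^3\Sigma)\vartheta_s=s(\wh\mu_1-\wh\mu_2).
\]
Comparing the coefficients of $1,s,s^2$ gives
\[
\wh\Sigma\vartheta_0=0,\qquad \wh\Sigma\dot\vartheta_0+\vartheta_0=\wh\mu_1-\wh\mu_2,\qquad \dot\vartheta_0\in\operatorname{range}\wh\Sigma .
\]
Applying $\wh\Sigma^+$ to the middle equation, and differentiating the first identity in \eqref{eq:link}, we obtain
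\begin{equation}\label{eq:der}
\wh\beta=\Sigma^{-1/2}\dot\theta_0,\qquad \wh\eta=\sum_k\{\dot c_k(0)-\sigma_k/\pi_k\}.
\end{equation}

\step{Bounded $w_k$.} At $s=0$ we have $\phi_k=1/t_k$ and $Q_0=\Sigma^{1/2}F_0\Sigma^{1/2}$. Put $\omega_k=1+\dot t_k$. Since $\E w_k=1$, at $s=0$,
\begin{gather*}
\dot\phi_k=-\frac{w_k+\dot t_k}{t_k^2},\qquad \E\dot\phi_k=-\frac{\omega_k}{t_k^2},\qquad \E\dot\phi_k^2=\frac{\omega_k^2+v_k}{t_k^4},\\
\frac d{ds}\frac1{h_k}=\omega_k+v_k,\qquad \frac{\phi_k}{h_k}=1,\qquad \frac d{ds}\frac{\phi_k}{h_k}=\frac{\E w_k^2-w_k}{t_k}.
\end{gather*}
Thus $\dot Q_0=\Sigma^{1/2}F_1\Sigma^{1/2}$ and \eqref{eq:o1} holds. Leibniz's rule applied to \eqref{eq:V} gives \eqref{eq:o2}, with $V_k^{ij}=\partial_s^i\partial_{s'}^jV_k(0,0)$. Each linear system has coefficient matrix $I-\cK(0,0)$, so its solution is unique and bounded. Lemma~\ref{L4} and \eqref{eq:der} now give \eqref{eq:need}. They also show that $(V_k^{ij})_{i,j}$ approximates the Gram matrix of $C_k^{1/2}\theta_0$ and $C_k^{1/2}\dot\theta_0$.

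\step{Unbounded $w_k$.} We use an elementary bound. Let $G$ be a fixed $n\times n$ matrix with diagonal part $G_{\rm d}$, and let $(\xi_i,\zeta_i)$ be independent pairs. The $i$th coordinate of $(G-G_{\rm d})\zeta$ is independent of $\xi_i$. Therefore
\begin{equation}\label{eq:diag}
\begin{aligned}
n^{-1}\E\|\diag(\xi)(G-G_{\rm d})\zeta\|^2&\le4\|G\|^2\max_i\E\xi_i^2\,\max_i\E\zeta_i^2,\\
n^{-1}\E\|\diag(\xi)G_{\rm d}\zeta\|^2&\le\|G\|^2\max_i\E[\xi_i^2\zeta_i^2].
\end{aligned}
\end{equation}
Replace each $w_i$ by $w_i^L=(w_i\wedge L)/\E(w_i\wedge L)$, and mark the resulting objects by $L$. Then $\E|w_i^L-w_i|^3\to0$ as $L\to\infty$. The matrix $\cG_0$ does not involve the radii, and it is bounded w.h.p.\ by Lemma~\ref{L2}. Put
\[
\mathcal J=\begin{pmatrix}b&0\\0&J\end{pmatrix},\qquad \Xi=\cG_0\mathcal J,\qquad \dot\Xi=\dot\cG_0\mathcal J=\cG_0(0\oplus W)\cG_0\mathcal J .
\]
Condition on $X$ and apply \eqref{eq:diag} to $G=\cG_0^{22}$, with the pairs
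\[
\bigl(w_i-w_i^L,\ w_i^{1/2}1\{i\in\mathcal I_k\}\bigr)\quad\text{and}\quad\bigl(w_i^L,\ \{w_i^{1/2}-(w_i^L)^{1/2}\}1\{i\in\mathcal I_k\}\bigr).
\]
By H\"older's inequality, all the resulting bounds tend to zero as $L\to\infty$. So do $\E\|J-J^L\|^2$ and
\[
\E\bigl[\|(W-W^L)\cG_0^{21}b\|^2\mid X\bigr]\lesssim\max_i\E(w_i-w_i^L)^2 .
\]
Hence $\mathcal J,\Xi,\dot\Xi$ are approximated in norm by their truncated versions, in probability, as $n\to\infty$ and then $L\to\infty$.

By Lemma~\ref{L4}, $B_0^L-\diag(\pi_k/t_k)\ip0$, and $t_k$ does not depend on $L$. So $B_0^{-1}$ is bounded w.h.p. By \eqref{eq:sol}, the vectors $\theta_0,\dot\theta_0,\dot c(0)$ are fixed sums of products of blocks of $\mathcal J,\Xi,\dot\Xi$ and $B_0^{-1}$. They too are therefore approximated by their truncated versions.

On the deterministic side, $t,\omega,F_0,F_1$ do not depend on $L$, while $\eta$ and $V^{ij}$ are affine in the $u_k,v_k$ with bounded coefficients. Letting $L\to\infty$ proves \eqref{eq:need} and the Gram approximation in general.

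\step{Conclusion.} Let $M_{kl}^{ij}=n^{-1}\tr(\Sigma_kF_i\Sigma_lF_j)$. For fixed $k,l$, this is a Gram matrix in $(i,j)$. Also
\[
(\Gamma_l^{ij})_{i,j}=\pi_l\,\E\bigl[O_l(V_l^{ij})_{i,j}O_l^\top\bigr]+\frac1{\pi_l}\diag\Bigl(1,\frac{u_l}{t_l^2}\Bigr),\qquad O_l=\begin{pmatrix}\phi_l&0\\\dot\phi_l&\phi_l\end{pmatrix}.
\]
By the Gram approximation, the first term is positive semidefinite up to $o(1)$. Thus
\[
V_k^{11}-\beta^\top\Sigma_k\beta=\sum_l\sum_{i,j}M_{kl}^{1-i,1-j}\Gamma_l^{ij}\ge\sum_lM_{kl}^{11}/\pi_l-o(1).
\]
Since $\omega=(I-\cK)^{-1}(1,1)^\top$ has entries at least one, $\tr\dot Q_0\gtrsim\tr Q_0^2\gtrsim n$. Hence $M_{kl}^{11}\gtrsim n^{-1}\tr\dot Q_0^2\gtrsim1$, and Lemma~\ref{L5} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
By scaling, take $\Sigma=I_p$.

\step{Cases (a) and (b).} Symmetry gives $\eta=0$, so \eqref{eq:eG} gives $\Delta_*=\delta^\top\beta/\sqrt V$. By continuity we may replace $p/n$ by $\gamma$. In case (a), equations \eqref{eq:u1}--\eqref{eq:u2} give
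\[
F=\frac t\gamma I,\qquad h=1-\gamma,\qquad V=\frac{t^2\Delta^2}{\gamma^2\chi}+\frac{4t}{(1-\gamma)^2}.
\]
In case (b), equation \eqref{eq:o1} gives $t=\gamma-1$, $\omega=\gamma/t$, $F_0=(t/\gamma)I$ and $F_1=(\gamma t)^{-1}I$. With $H=\Delta^2+4\gamma$, solving \eqref{eq:o2} in order gives
\[
V^{00}=\frac{tH}\gamma,\qquad V^{10}=0,\qquad V^{11}=\frac H{t^3}+\frac{vH}{\gamma t^2}+\frac{4u}t .
\]
These yield the stated formulas.

\step{Reduction of case (c).} The variable $rg$ has a uniformly continuous distribution function. By \eqref{eq:score}, $e_1+e_2-1$ is an increment of this function over an interval of length $|\delta^\top\wh\beta|/\|\wh\beta\|$. It suffices to show that this ratio tends to zero.

Put $P=\wh\Sigma^+$, $\tau_j=p^{-1}\tr P^j$, $m=P(a_1-a_2)$ and $\Omega^2=\Delta^2\tau_2+\|m\|^2$. Then $\wh\beta=P\delta+m$. The noise is rotation invariant, so we may take $\delta=\Delta\xi/\|\xi\|$, where $\xi\sim\mathcal N(0,I_p)$ is independent of the noise. Conditional moments give
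\[
\delta^\top P\delta=O_p(\Delta^2\tau_1),\qquad \delta^\top m=O_p(\|m\|/\sqrt p).
\]
Replacing $\|\xi\|$ by $\sqrt p$ changes $\wh\beta$ by $o_p(\Omega)$ in norm. After this replacement, $\|\wh\beta\|^2$ is a quadratic polynomial in $\xi$ with mean $\Omega^2$. So (R4) gives $\Omega=O_p(\|\wh\beta\|)$. It is therefore enough to prove that either
\begin{equation}\label{eq:either}
\tau_1/\sqrt{\tau_2}\ip0\qquad\text{or}\qquad\tau_1/\|m\|\ip0 .
\end{equation}
If $\varrho_L$ is the fraction of eigenvalues of $P$ above $L$, then $\tau_1\le L+(\tau_2\varrho_L)^{1/2}$. The first alternative thus holds whenever the spectral distribution of $P$ is tight in probability and $\tau_2\ip\infty$.

\step{The threshold $\gamma=1$.} By \citet{SB95}, the spectral distribution of $XW^{-1}X^\top$ converges to a law $\mu$ whose transform $m_\mu(s)=\int(x+s)^{-1}d\mu(x)$ satisfies
\[
s\,m_\mu(s)=\E\frac w{w+m_\mu(s)},\qquad s>0 .
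\]
The same holds for its rank-two perturbation $\wh\Sigma$. As $s\downarrow0$, this equation forces $m_\mu(s)\to\infty$, and then $s\,m_\mu(s)\to0$. So $\int x^{-1}d\mu=\infty$ and $\mu\{0\}=0$. The spectral distribution of $P$ therefore converges to a probability law with infinite second moment. The first alternative in \eqref{eq:either} follows.

\step{The case $\gamma>1$, $\E w^2=\infty$.} By Bai--Yin, the eigenvalues of $K=X^\top X$ are bounded above and away from zero w.h.p. The nonzero eigenvalues of $\wh\Sigma$ are those of a compression of $W^{-1/2}KW^{-1/2}$ to a subspace of codimension two. By interlacing, the nonzero eigenvalues of $P$ are comparable to the ordered $w_i$, up to a shift of at most two indices. This gives tightness and $\tau_2\ip\infty$.

\step{The case $\gamma>1$, $\E w^2<\infty=\E w^3$.} The same interlacing gives $\tau_1\lesssim n^{-1}\sum_iw_i=O_p(1)$. We show that $\|m\|\ip\infty$.

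Take $b=0$ in \eqref{eq:sys}. Here $\cG_0^{22}=-K^{-1}$, and $B_0=J^\top K^{-1}J$ has eigenvalues $\asymp1$ w.h.p. Thus $m=\dot\theta_0$ by \eqref{eq:der}. Also $c(0)=B_0^{-1}\sigma$ has norm $\asymp1$, and $\alpha_0=-K^{-1}Jc(0)$. Differentiating \eqref{eq:sys} gives
\[
X^\top m=W\alpha_0+J\dot c(0),\qquad \dot c(0)=B_0^{-1}J^\top K^{-1}WK^{-1}Jc(0).
\]
Since $\E w^2<\infty$, the bounds \eqref{eq:diag} give $\|W^{1/2}K^{-1}J\|=O_p(1)$. Hence $\|J\dot c(0)\|=O_p(1)$. The first bound in \eqref{eq:diag} shows that the off-diagonal part of $K^{-1}$ contributes $O_p(1)$ to $W\alpha_0$. The contribution of the diagonal part has squared norm
\[
\gtrsim\sum_kc_k(0)^2\,\frac1n\sum_{i\in\mathcal I_k}w_i^3\ip\infty .
\]
As $\|X\|=O_p(1)$, it follows that $\|m\|\ip\infty$. The second alternative in \eqref{eq:either} holds, and the proof is complete.
\end{proof}

\end{document}
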